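# The Price of Synergy: No net synergy without frustration

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly drawn high-dimensional distributions are dominated by synergy, yet many statistical models seem unable to express it. Here we trace this failure to the absence of frustration. We prove that an unfrustrated model with $k$-body interactions, fitted to any distribution, loses at least one nat of log-likelihood for each nat of net synergy among any $k+1$ blocks that partition the variables. In particular, every Ising ferromagnet has non-negative O-information, at every temperature, in arbitrary fields, and under every grouping of its spins. This yields an all-or-nothing law for discrete model classes built from a finite set of interaction types. Either the class has no net synergy beyond the order of its interactions, and its most probable states can be found in polynomial time; or it approaches pure synergy of every order, and finding those states is NP-hard. Finally, we show that a synergy-dominated pairwise model must contain an odd cycle, and that a synergy-dominated Gaussian must contain a frustrated triangle, however strong the couplings are.

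## Introduction

Synergy is information carried by a group of variables that cannot be obtained from its parts [1,2]. Liardi *et al.* [3] recently showed that it dominates large random systems, and likened it to dark matter because common models overlook it. They proved that tree-structured models are redundancy-dominated, and found numerically that pairwise fits underestimate synergy. They also suggested that a preference for tractable models is partly responsible. This raises a basic question: which models can capture synergy, and at what computational cost?

The order of the interactions does not settle this question, since higher-order behaviour can arise from pairwise mechanisms [4]. Several results point instead to *frustration*, the presence of interactions that cannot all be satisfied together. Matsuda observed the link in systems of three spins [5]. Caprioglio *et al.* [6] established it for Gaussian systems with weak interactions or with three variables, and gave numerical evidence for strongly coupled Gaussians and small Ising models. Frustrated triangles also appear when the O-information is expanded around independence [7], and synergy-dominance has been ruled out for a family of Gaussian systems driven by a common environment [8]. To our knowledge, the sign of the O-information has remained unproved even for the Ising ferromagnet.

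In this work, we prove that frustration is necessary for net synergy beyond the order of the interactions, for any system size and coupling strength. We then show that the model classes able to express such synergy are exactly those on the hard side of a known complexity dichotomy.

Two ingredients come from other fields. The first is Ruozzi's inequality for graph covers [9], which he combined with a result of Vontobel [10] to bound the Bethe approximation; our Theorem 1 applies that idea to whole blocks of variables. The second is the complexity classification of valued constraint problems [11–13]. Our contribution is to derive information inequalities from the first, and to show that they hold precisely up to the boundary drawn by the second. The results on odd cycles and triangles use separate arguments.

## Results

### Unfrustrated models miss all net synergy

Consider variables $X=(X_1,\dots,X_n)$, each with finitely many states. A *grouping* $Y=(Y_1,\dots,Y_m)$ is a partition of all $n$ variables into $m\ge2$ non-empty blocks. We write $Y_{-j}$ for the list of blocks without $Y_j$, and use natural logarithms. The total correlation and the O-information [2] are

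$$
\mathrm{TC}(Y)=\sum_j H(Y_j)-H(Y),\qquad
\Omega(Y)=\sum_j\big[H(Y_j)+H(Y_j|Y_{-j})\big]-2H(Y). \tag{1}
$$

A system with $\Omega<0$ is called synergy-dominated. We also use the *net synergy*

$$
W(Y)=\mathrm{TC}(Y)-\sum_{j=1}^m \mathrm{TC}(Y_{-j}), \tag{2}
$$

a whole-minus-sum measure of the kind studied in [14]. It satisfies $W\le \mathrm{TC}$, with equality when every $m-1$ blocks are independent, as in a parity check. For three blocks,

$$
W=-\Omega=I(Y_1,Y_2;Y_3)-I(Y_1;Y_3)-I(Y_2;Y_3),
$$

which is synergy minus redundancy in every partial information decomposition [1].

A *model of order $k$* is a distribution

$$
p(x)=\frac{e^{\Phi(x)}}{Z},\qquad \Phi(x)=\sum_e\phi_e(x_e),
$$

in which each term $\phi_e$ involves at most $k$ variables. One-variable terms are called fields. The model is *unfrustrated* if the states of each variable can be ordered so that every term is supermodular:

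$$
\phi_e(u)+\phi_e(v)\le \phi_e(u\vee v)+\phi_e(u\wedge v). \tag{3}
$$

Here $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. Fields always satisfy Eq. (3). For Ising models this is the usual definition: every cycle contains an even number of negative couplings [15].

Our first result bounds the Kullback–Leibler divergence $D(q\|p)$, the log-likelihood lost per sample when data from $q$ are described by $p$. Subscripts indicate the distribution under which a quantity is computed. All proofs are in *Methods*.

**Theorem 1.** *Let $p$ be an unfrustrated model of order $k$, and let $Y$ be a grouping into $m>k$ blocks. Then every distribution $q$ satisfies*

$$
D(q\|p)\ \ge\ W_q(Y). \tag{4}
$$

*In particular, $W_p(Y)\le0$.*

Thus all the net synergy in the data is left in the fitting error, however the model is tuned. The bound is attained when $q$ is a parity check on $m$ bits and $p$ is uniform.

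The theorem also holds for real-valued variables, provided the terms are continuous and polynomially bounded, and $q$ has finite moments and finite marginal differential entropies. As an example, take the Wishart ensemble of [3] with three equal blocks. Every unfrustrated pairwise fit then loses, on average, at least $\frac n2\ln\frac43-O(\ln n)$ nats.

For pairwise models, Theorem 1 determines the sign of the O-information at every scale.

**Theorem 2.** *Let $p$ be an unfrustrated pairwise model. For every grouping into $m\ge3$ blocks and every distribution $q$,*

$$
\Omega_q(Y)\ge-(m-2)\,D(q\|p).
$$

*In particular, $\Omega_p(Y)\ge0$ for every grouping, including $Y=X$.*

For Ising models the hypothesis is exact: a signed graph supports a model with a synergy-dominated grouping if and only if it has a frustrated cycle. There is also a quantitative version. For an Ising model $p$ with arbitrary couplings $J_{ij}$ and arbitrary fields, and any grouping into at least three blocks,

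$$
W_q(Y)\le D(q\|p)+\Big(\sum_{i<j}|J_{ij}|-\max_{s\in\{\pm1\}^n}\sum_{i<j}J_{ij}s_is_j\Big). \tag{5}
$$

The bracket is the ground-state energy lost to frustration. Net synergy must therefore be paid for with either fitting error or frustration energy.

### Model classes that express synergy are computationally hard

In practice one chooses a family of interaction types, and lets the data determine where they act and how strongly. Let $\mathcal X$ be a finite set, and let $\Gamma$ be a finite set of rational-valued functions of at most $k$ arguments in $\mathcal X$, where $k\ge2$. The class $\mathcal M(\Gamma)$ consists of all models, of any size, whose terms are arbitrary fields or non-negative multiples of members of $\Gamma$. Its *maximum a posteriori* (MAP) problem is to find a most probable state of a given model with rational parameters.

We say that a class *emulates* a distribution of spins $(\sigma_1,\dots,\sigma_r)$ if some sequence of its models, on a fixed set of variables grouped into $r$ blocks, converges to a law in which the $i$-th block is a one-to-one function of $\sigma_i$. All joint entropies of blocks then converge to those of the spins.

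**Theorem 3.** *Exactly one of the following holds.*

*(a) Some ordering of $\mathcal X$ makes every member of $\Gamma$ supermodular. Then every model in $\mathcal M(\Gamma)$ obeys Eq. (4) for every grouping into more than $k$ blocks, and the MAP problem is solvable in polynomial time.*

*(b) No such ordering exists. Then $\mathcal M(\Gamma)$ emulates every Ising model. For each $m\ge3$ it contains a sequence of models, grouped into $m$ blocks, with*

$$
W\to\infty\qquad\text{and}\qquad W/\mathrm{TC}\to1,
$$

*and its MAP problem is NP-hard.*

Consequently, if $\mathrm P\ne\mathrm{NP}$, **a class $\mathcal M(\Gamma)$ has tractable MAP inference if and only if it cannot express net synergy among more than $k$ blocks.** For pairwise classes, tractability is equivalent to $\Omega\ge0$ for every member and every grouping. No intermediate behaviour exists: a class with any net synergy beyond its order approaches pure synergy of every order.

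Ising ferromagnets and convex penalties on differences $x_i-x_j$ fall in case (a). Ising antiferromagnets fall in case (b), as do Potts ferromagnets with at least three states and arbitrary fields.

### Synergy needs odd cycles, and in Gaussian systems it needs triangles

We now consider the O-information of the ungrouped variables. At this scale frustration is not enough.

**Theorem 4.** *If the interaction graph of a pairwise model is bipartite, with sides $U$ and $V$, then*

$$
\Omega(X)=\mathrm{TC}(X_U)+\mathrm{TC}(X_V)\ge0 .
$$

*More generally, if deleting a set $F$ of variables from a pairwise model leaves it bipartite or unfrustrated, then $\Omega(X)\ge-H(X_F)$.*

This contains the tree theorem of [3]. It also covers every nearest-neighbour model on a square, cubic or honeycomb lattice with free boundaries, including spin glasses.

For Gaussian systems, the responsible cycles can be identified exactly. Let $\Sigma$ be a positive definite covariance matrix and let $K=\Sigma^{-1}$. For $i\neq j$, define the partial and ordinary correlations

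$$
A_{ij}=-\frac{K_{ij}}{\sqrt{K_{ii}K_{jj}}},\qquad C_{ij}=\frac{\Sigma_{ij}}{\sqrt{\Sigma_{ii}\Sigma_{jj}}},
$$

and set $A_{ii}=C_{ii}=0$. A triangle is *frustrated* if $A_{ij}A_{jl}A_{li}<0$.

**Theorem 5.** *If $(A^3)_{ii}\ge0$ for every $i$, in particular if no triangle is frustrated, then*

$$
\Omega(X)\ \ge\sum_{i<j<l}A_{ij}A_{jl}A_{li}\ \ge0. \tag{6}
$$

*If $(C^3)_{ii}\le0$ for every $i$, then*

$$
\Omega(X)\ \le\sum_{i<j<l}C_{ij}C_{jl}C_{li}\ \le0. \tag{7}
$$

*A sign pattern of partial correlations admits a synergy-dominated Gaussian if and only if it contains a frustrated triangle.*

The triangle sums were known as the leading terms of weak-coupling expansions [6,7]. Theorem 5 turns them into bounds that hold at any strength, whatever the signs of the longer cycles.

It also settles two cases that were supported only numerically in [6]. By Eq. (7), a correlation matrix whose triangles all have negative product is synergy-dominated, with no restriction on its spectral radius. By Eq. (6), a synergy-dominated Ornstein–Uhlenbeck process with symmetric couplings and isotropic noise must contain a frustrated triangle of couplings, since its stationary precision matrix is proportional to its drift matrix.

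## Discussion

Higher-order mechanisms and higher-order behaviours are distinct [4], and our results identify what allows the order of the behaviour to exceed that of the mechanism. Without frustration, $k$-body mechanisms produce no net synergy among more than $k$ blocks. With frustration, pairwise mechanisms already produce almost pure synergy of every order.

### Synergy in physical systems

Liardi *et al.* ask whether real systems are as synergistic as random distributions. For fully observed equilibrium systems with pairwise interactions, the answer is negative whenever the interactions are unfrustrated or the network is bipartite.

The gap is large. A uniformly random distribution on $n$ bits has mean O-information $-(\ln2-\tfrac12)n+O(1)$ [3]. By Theorem 4, a large Ising model can reach this value only if it stays both frustrated and non-bipartite after any 27% of its spins are deleted.

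### Limitations and future work

Our theorems concern the balance between synergy and redundancy. They do not imply that the synergy term of a particular information decomposition vanishes. They also require the grouping to include every variable of the model, because hiding a variable can create net synergy (see *Methods*).

Theorem 3 concerns MAP inference in discrete classes with unrestricted interaction graphs. It does not say that marginals are easy to compute in case (a). Gaussian models and models of bounded treewidth lie outside its scope, and can be both tractable and synergistic.

Theorems 4 and 5 lead us to conjecture that every pairwise model on a triangle-free graph has $\Omega(X)\ge0$. We have proved this only for models that are bipartite, unfrustrated or Gaussian.

### Conclusion

For a broad family of model classes, the property that makes MAP inference efficient also excludes net synergy beyond the order of the interactions. Tractable models of such synergy must therefore draw on other resources, such as restricted graph structure, hidden variables, continuous states or approximate inference.

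## Methods

### A two-copy inequality

Call a positive function *log-supermodular* if its logarithm satisfies Eq. (3). We use the standard fact that marginals of a log-supermodular function on a product of totally ordered sets are log-supermodular [16,17].

The next lemma is the two-copy case of [9, Theorem 3.8], which is stated there for binary variables. We include a proof for arbitrary ordered states.

**Lemma.** *Let $L$ be a finite product of finite totally ordered sets. Let $f_1,f_2$ be positive functions on $L$, and let $g$ be log-supermodular on $L\times L$. If $g(x,y)\le f_1(x\vee y)f_2(x\wedge y)$ for all $x,y$, then $\sum g\le(\sum f_1)(\sum f_2)$.*

*Proof.* Suppose first that $L$ has one coordinate. For $s<t$, set

$$
a=g(s,t),\quad b=g(t,s),\quad c=f_1(t)f_2(s),\quad d=f_1(s)f_2(t).
$$

The hypotheses give $a,b\le c$ and $ab\le g(t,t)g(s,s)\le cd$. Hence

$$
0\le(c-a)(c-b)\le c\,(c+d-a-b),
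$$

so $a+b\le c+d$. Summing over $s<t$ and adding the inequalities $g(s,s)\le f_1(s)f_2(s)$ proves this case.

In general, write $x=(x',s)$ and $y=(y',t)$. Let $g',f_1',f_2'$ be the functions obtained by summing over the last coordinates. For fixed $x',y'$, the one-coordinate case gives

$$
g'(x',y')\le f_1'(x'\vee y')\,f_2'(x'\wedge y').
$$

Since $g'$ is log-supermodular, induction on the number of coordinates completes the proof. ∎

### Net synergy in unfrustrated models

To prove Theorem 1, we unroll the model along a ring, and bound the partition function of the ring from above and from below. Block indices are read modulo $m$.

**The ring.** For $N\ge1$, arrange $Nm$ positions in a ring and place a separate copy of the block $Y_t$ at position $t$. Since $m>k$, for each term $\phi_e$ we can fix a block $j(e)$ that it does not involve.

For each position $t\equiv j(e) \pmod m$, the window $t+1,\dots,t+m-1$ holds exactly one copy of every other block. Evaluate $\phi_e$ on this window. Let $\Phi_N$ be the sum of all these terms, and let $Z_N=\sum e^{\Phi_N}$. Then $\Phi_N$ is supermodular, and $Z_1=Z$.

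**Upper bound.** Write a state of the ring of length $2Nm$ as $(x,y)$, where $x$ and $y$ are its two halves. Each term of $\Phi_N$ corresponds to two terms of $\Phi_{2N}$, whose windows lie $Nm$ positions apart. For each variable involved, one of these two terms reads its copy in $x$ and the other reads its copy in $y$. Equation (3) therefore gives

$$
\Phi_{2N}(x,y)\le\Phi_N(x\vee y)+\Phi_N(x\wedge y).
$$

The Lemma yields $Z_{2N}\le Z_N^2$. Thus

$$
\ln Z_N\le N\ln Z\qquad\text{whenever $N$ is a power of two.} \tag{8}
$$

**Lower bound.** Define a distribution $Q$ on the ring as follows. Draw positions $1,\dots,m-1$ from the corresponding marginal of $q$. For $t=m,\dots,Nm$, draw position $t$ from the conditional law, under $q$, of $Y_t$ given the blocks at the preceding $m-2$ positions.

By induction, every window of $m-1$ consecutive positions inside $1,\dots,Nm$ has the corresponding marginal of $q$. For each $e$, at most one of its $N$ windows crosses from position $Nm$ to position $1$. Hence, as $N\to\infty$,

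$$
\mathbb E_Q\Phi_N=N\,\mathbb E_q\Phi+O(1).
$$

By the chain rule, each position $t\ge m$ contributes $H_q(Y_{-(t+1)})-H_q(Y_{-\{t,t+1\}})$ to the entropy of $Q$. Each block occurs in $m-2$ of the lists $Y_{-\{j,j+1\}}$, so subadditivity of entropy gives

$$
\begin{aligned}
H(Q)&=N\sum_{j=1}^m\big[H_q(Y_{-j})-H_q(Y_{-\{j,j+1\}})\big]+O(1)\\
&\ge N\Big[\sum_jH_q(Y_{-j})-(m-2)\sum_jH_q(Y_j)\Big]+O(1)\\
&=N\big[H_q(Y)+W_q(Y)\big]+O(1).
\end{aligned}
$$

The last line follows by expanding Eq. (2).

Non-negativity of $D(Q\,\|\,e^{\Phi_N}/Z_N)$ says that $\ln Z_N\ge\mathbb E_Q\Phi_N+H(Q)$. Combining this with Eq. (8), dividing by $N$, and letting $N\to\infty$ through powers of two, we obtain

$$
\ln Z\ \ge\ \mathbb E_q\Phi+H_q(Y)+W_q(Y).
$$

Since $D(q\|p)=\ln Z-\mathbb E_q\Phi-H_q(Y)$, Theorem 1 follows. ∎

**Real-valued variables.** On a box $[-R,R]^r$, the proof of the Lemma applies to continuous functions with sums replaced by integrals. Letting $R\to\infty$ gives Eq. (8) by monotone convergence. The assumptions on $q$ make every quantity in the lower bound finite. The terms that cross the end of the ring still contribute $O(1)$, because they are polynomially bounded and each position has its $q$-marginal.

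### O-information in unfrustrated pairwise models

Expand one copy of $H(Y)$ in Eq. (1) as $\sum_jH(Y_j|Y_{<j})$, and the other as $\sum_jH(Y_j|Y_{>j})$. This gives the known decomposition [2]

$$
\Omega(Y)=\sum_{j=2}^{m-1}\big[I(Y_j;Y_{<j})-I(Y_j;Y_{<j}|Y_{>j})\big]
=-\sum_{j=2}^{m-1}W(Y_{<j},Y_j,Y_{>j}).
$$

Each of the $m-2$ triples is a grouping of all the variables into three blocks. Under $q$, Theorem 1 bounds each net synergy by $D(q\|p)$. This proves Theorem 2. ∎

**The converse for signed graphs.** Given a frustrated cycle, flip spins so that exactly three of its edges are negative. These edges cut the cycle into three arcs. Take the arcs as blocks, and assign the remaining spins arbitrarily.

Let the couplings outside the cycle tend to zero, and the positive couplings on it tend to infinity. Then let the three negative couplings tend to $-\infty$ together. The blocks converge to three spins distributed uniformly over the six non-constant configurations, together with independent noise. Their O-information is $\ln(8/9)<0$. By continuity, $\Omega<0$ for some finite, non-zero couplings with the prescribed signs.

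**Proof of Eq. (5).** Take a configuration attaining the maximum, and let $B$ be the set of bonds that it violates. The bracket in Eq. (5) equals $2\sum_B|J_{ij}|$. Deleting these bonds gives an unfrustrated model $p'$. With $\Psi=\sum_BJ_{ij}s_is_j$,

$$
\ln\frac p{p'}=\Psi-\ln\mathbb E_{p'}e^\Psi\le2\sum_B|J_{ij}|.
$$

Therefore $W_q(Y)\le D(q\|p')\le D(q\|p)+2\sum_B|J_{ij}|$. ∎

### The dichotomy for model classes

The complexity statements in Theorem 3 are known [11–13], and the graph used below is a version of the one in [12]. We give the construction in full because we also need to control entropies.

Let $\Gamma_2$ be the set of two-variable functions obtained from members of $\Gamma$ by fixing all but two arguments, taken in either order. For ordered pairs of distinct states $u=(a,b)$ and $v=(c,d)$, define

$$
\Delta_f(u,v)=f(b,d)-f(b,c)-f(a,d)+f(a,c).
$$

Write $\bar u=(b,a)$, and note that reversing either pair changes the sign of $\Delta_f$. Join $u$ to $v$ if $\Delta_f(u,v)>0$ for some $f\in\Gamma_2$. This defines an undirected graph, on which $u\mapsto\bar u$ is an automorphism.

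**Suppose no pair is connected to its reverse.** Reversal then matches each connected component with a different one. Choose one component from each matched couple, and let $T$ be their union. It contains exactly one of $u,\bar u$ for every $u$, so it is a tournament on $\mathcal X$. For $u,v\in T$ we have $\Delta_f(u,v)\ge0$, since otherwise $u$ would be joined to $\bar v\notin T$.

If $u_1,\dots,u_r$ form a directed cycle of $T$, then $\sum_i\Delta_f(u_i,v)=0$ by telescoping. For $v\in T$ all the summands are non-negative, so they all vanish. Thus $\Delta_f(u,\cdot)\equiv0$ for every $f\in\Gamma_2$ whenever $u$ or $\bar u$ lies on a directed cycle.

Order $\mathcal X$ by listing the strongly connected components of $T$ in topological order, with any order inside each component. Every increasing pair either belongs to $T$ or has its reverse on a directed cycle. Hence $\Delta_f(u,v)\ge0$ for all increasing pairs $u,v$.

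On a finite product of totally ordered sets, this condition on every two coordinates implies supermodularity [18]. Theorem 1 now gives Eq. (4). The MAP problem becomes the minimisation of a submodular function over a ring family, which takes polynomial time [19]. This is case (a).

**Suppose there is a path $u_0,u_1,\dots,u_\ell=\bar u_0$.** Say that a variable has *type* $(a,b)$ if a field penalises all its other states by a large amount $\Lambda'$. Its spin is $-1$ in state $a$ and $+1$ in state $b$. Any $f\in\Gamma_2$ can be implemented by pinning additional variables to single states in the same way.

On variables of types $u$ and $v$, with spins $s$ and $s'$, the function $f$ equals $\frac14\Delta_f(u,v)\,ss'$ plus one-variable terms, which fields can cancel. Variables of adjacent types can therefore be given a positive coupling of any strength. A variable of type $\bar u_0$ is a variable of type $u_0$ with its spin reversed, so it can be given a negative coupling to a variable of type $u_1$.

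Now take an Ising model with couplings $J_{ij}$ and fields $h_i$. For each of its spins, create a block of variables of types $u_0,\dots,u_\ell$, with spins $s_{i,0},\dots,s_{i,\ell}$. Assign the pinned variables to blocks arbitrarily. On unpenalised states we can realise, up to a constant, the exponent

$$
\Lambda\sum_i\sum_{t=1}^{\ell}s_{i,t-1}s_{i,t}
+\sum_{\substack{i<j\\J_{ij}>0}}J_{ij}\,s_{i,0}s_{j,1}
+\sum_{\substack{i<j\\J_{ij}<0}}J_{ij}\,s_{i,\ell}s_{j,1}
+\sum_ih_is_{i,0}.
$$

Let $\Lambda'\to\infty$ and then $\Lambda\to\infty$. All spins of block $i$ take a common value $\sigma_i$, and $\sigma$ follows the given Ising model. This proves emulation.

For hardness, set $h=0$ and $J_{ij}=-1$ on the edge set $E$ of a graph, with all other couplings zero. Take $\Lambda=|E|+1$, and take $\Lambda'$ larger than the sum of the ranges of all other terms. Every most probable state is then unpenalised, has a common spin in each block, and encodes a maximum cut. The construction has polynomial size, so the MAP problem is NP-hard.

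**Almost pure synergy.** It remains to find Ising models with $W\to\infty$ and $W/\mathrm{TC}\to1$. Fix $m\ge3$, and take $m$ blocks of $M$ spins each, with $M$ even. As $\beta\to\infty$, the model with $\Phi=-\beta(\sum_i\sigma_i)^2$ converges to the uniform law on configurations with zero sum.

For even $r$, let $\pi_r=2^{-r}\binom r{r/2}=\Theta(r^{-1/2})$. This is the largest probability of any value of a sum of $r$ independent fair spins, and it decreases with $r$. The limiting law has entropy

$$
H(Y)=mM\ln2+\ln\pi_{mM}.
$$

Let $S$ be a union of at most $m-1$ blocks. Each configuration of $S$ has probability at most $2^{-|S|}\pi_M/\pi_{mM}$, so the entropy of $S$ is $|S|\ln2-O(1)$ as $M\to\infty$. Therefore

$$
\mathrm{TC}(Y)=\tfrac12\ln M+O(1),\qquad \mathrm{TC}(Y_{-j})=O(1).
$$

By emulation and continuity of entropy, the required limits are achieved within $\mathcal M(\Gamma)$. Taking $m>k$, Theorem 1 shows that no ordering can make every member of $\Gamma$ supermodular. This is case (b), and Theorem 3 follows. ∎

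### O-information in bipartite models

Given $X_V$, the variables in $U$ are independent. Hence

$$
\sum_{i\in U}H(X_i|X_{-i})=H(X_U|X_V)=H(X)-H(X_V),
$$

and the same holds with $U$ and $V$ exchanged. Substituting into Eq. (1) gives

$$
\Omega(X)=\sum_iH(X_i)-H(X_U)-H(X_V)=\mathrm{TC}(X_U)+\mathrm{TC}(X_V).
$$

For the second claim, let $\Omega'$ be the average O-information of the variables outside $F$, conditionally on $X_F$. Conditioning a pairwise model only changes the fields of the remaining variables. Thus $\Omega'\ge0$, by the first claim or by Theorem 2. (The O-information of fewer than three variables is zero.) Equation (1) gives

$$
\Omega(X)-\Omega'=\sum_{i\notin F}I(X_i;X_F)+\sum_{i\in F}\big[H(X_i)+H(X_i|X_{-i})\big]-2H(X_F)\ \ge\ -H(X_F),
$$

where we used $\sum_{i\in F}H(X_i)\ge H(X_F)$. This proves Theorem 4. ∎

### O-information in Gaussian systems

For a Gaussian distribution, Eq. (1) becomes

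$$
\Omega=\frac12\sum_i\ln\frac{\Sigma_{ii}}{K_{ii}}+\ln\det K. \tag{9}
$$

Rescaling the variables leaves $\Omega$ unchanged, so we may assume $K=I-A$. For $t\in[0,1]$, the matrix $K_t=I-tA=(1-t)I+tK$ is positive definite. Let $\Omega(t)$ be the O-information of the Gaussian with this precision matrix, so that $\Omega(0)=0$.

Let $A_{-i}$ be $A$ with row and column $i$ removed, and let $a_i$ be column $i$ of $A$ without its diagonal entry. The Schur complement formula gives

$$
g_i(t):=(K_t^{-1})_{ii}=\frac1{1-t^2b_i(t)}\ge1,\qquad b_i(t):=a_i^{\mathsf T}(I-tA_{-i})^{-1}a_i .
$$

Since $tAK_t^{-1}=K_t^{-1}-I$, for $t>0$ we have

$$
\frac{d}{dt}\ln\det K_t=-\frac1t\sum_i(g_i-1)=-\sum_it\,b_ig_i .
$$

Direct differentiation also gives

$$
\frac12\frac{d}{dt}\ln g_i=t\,b_ig_i+\frac{t^2}2\,b_i'g_i .
$$

The terms containing $b_i$ cancel in the derivative of Eq. (9), leaving

$$
\frac{d\Omega}{dt}=\frac{t^2}2\sum_ig_i(t)\,b_i'(t). \tag{10}
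$$

Let $\lambda_r$ be the eigenvalues of $A_{-i}$, and let $c_r$ be the coordinates of $a_i$ in an orthonormal eigenbasis. Positive definiteness gives $1-t\lambda_r>0$. For either sign of $\lambda_r$, it follows that $\lambda_r/(1-t\lambda_r)^2\ge\lambda_r$. Therefore

$$
b_i'(t)=\sum_r\frac{c_r^2\lambda_r}{(1-t\lambda_r)^2}\ \ge\ \sum_rc_r^2\lambda_r=a_i^{\mathsf T}A_{-i}a_i=(A^3)_{ii}.
$$

If every $(A^3)_{ii}$ is non-negative, Eq. (10) and $g_i\ge1$ give $d\Omega/dt\ge\frac12t^2\operatorname{tr}A^3$. Integrating yields $\Omega\ge\frac16\operatorname{tr}A^3$, which is Eq. (6).

Exchanging $\Sigma$ and $K$ reverses the sign of Eq. (9) and replaces $A$ by $-C$. Hence Eq. (7) follows from Eq. (6).

Finally, an isolated frustrated triangle whose partial correlations have magnitude $a\in(0,1)$ has

$$
\Omega=\frac12\ln\frac{1+2a-2a^3-a^4}{1+2a}<0.
$$

Any further prescribed edges can be added with sufficiently small weights, keeping $K$ positive definite and $\Omega$ negative. This proves Theorem 5. ∎

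Equation (6) is a quantitative form of Rosenfeld's theorem [20]: if every three of $n$ unit vectors in $\mathbb R^d$ include an orthogonal pair, then $n\le2d$. To recover it, let $K$ be their Gram matrix plus $\varepsilon I$. As $\varepsilon\to0$, Eqs. (6) and (9) give $0\le\Omega\le(d-n/2)\ln(1/\varepsilon)+O(1)$.

### Two examples

**Wishart systems.** Let $\Sigma$ be an $n\times n$ Wishart matrix with $n$ degrees of freedom and identity base matrix, where $n$ is divisible by three. Any $r$ of the variables have expected entropy [3]

$$
\frac r2\ln(4\pi e)+\frac12\sum_{i=1}^r\psi\Big(\frac{n-i+1}2\Big),
$$

where $\psi(x)=\ln x+O(1/x)$ is the digamma function. For three equal blocks, Stirling's formula gives

$$
\mathbb E\,W=\frac12\ln\frac{[(2n/3)!]^3}{n!\,[(n/3)!]^3}+O(\ln n)=\frac n2\ln\frac43+O(\ln n).
$$

**Hidden variables.** On three bits, consider

$$
q(x)\propto(1+x_1x_2x_3)\prod_i\theta^{x_i}(1-\theta)^{1-x_i}.
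$$

As $\theta\to0$, the variances are of order $\theta$ and the covariances are $O(\theta^3)$, so each pairwise mutual information is $O(\theta^4)$. Data processing applied to the event $x=(1,1,1)$ gives $\mathrm{TC}\ge(2\ln2-1+o(1))\,\theta^3$. Hence $W>0$ for small $\theta$.

This is an unfrustrated model of order three, so the condition $m>k$ in Theorem 1 cannot be dropped. It is also a limit of marginals of a ferromagnetic star, whose hidden binary centre either leaves the three bits independent or forces them all to equal one. The grouping must therefore include every variable of the model.
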